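# FULLY NONLINEAR LIMITS OF PARAMETRIC EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of the equilibrium problems associated with $-\Delta u+g_n(x,u,\nabla u)=f$, for zero Dirichlet data and continuous loads $f$. The functions $g_n$ are continuous, uniformly bounded and equicontinuous in $u$, but need not converge. Along a subsequence, all limits of solutions satisfy a fully nonlinear, degenerate elliptic equation, possibly multivalued. For locally periodic oscillations in $(x,\nabla u)$ we determine the limit problems exactly. Every degenerate elliptic operator at bounded distance from $-\Delta$ occurs, provided it is uniformly continuous in $(x,u,\nabla u)$, uniformly in the Hessian. Thus a bounded lower order term can change the principal part.

*2020 Mathematics Subject Classification.* Primary 49J40, 35B27; Secondary 35J60, 47J20, 49J45.

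*Key words and phrases.* Equilibrium problems, homogenization, Γ-convergence, fully nonlinear equations, hemivariational inequalities.

## 1. Introduction

Stability theorems for equilibrium problems usually start from a given limit problem. When the data oscillate, the limit problem is itself unknown. In this paper we determine it for problems of the following type:

$(\mathrm{EP})_n$ Find $u\in H_0^1(\Omega)$ such that, for all $v\in H^1_0(\Omega)$,

$$h_n(u,v):=\int_\Omega \nabla u\cdot\nabla(v-u)\,dx+\int_\Omega\big(g_n(x,u,\nabla u)-f\big)(v-u)\,dx\ge0 .$$

Here $\Omega\subset\mathbb R^N$ is a bounded domain of class $C^2$, the functions $g_n$ are continuous, and $|g_n|\le\Lambda$. The operator $A_nu=-\Delta u+g_n(x,u,\nabla u)$ is of Leray–Lions type, so $h_n$ is topologically pseudomonotone. We write $S_n(f)$ for the set of solutions.

Bogdan and Kolumbán [2] asked when limits of solutions of parametric equilibrium problems solve a limit problem, which they regard as a homogenized problem. Their answer covers Leray–Lions operators and hemivariational inequalities. It assumes that the data converge in a suitable sense to those of a pseudomonotone problem; see also [11], [20], [23]. Without this assumption the question becomes:

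**(Q)** Which problem is solved by the limits of $u_n\in S_n(f)$, and which problems arise in this way?

In the known compactness theorems the limit has the same form as the approximating problems. This holds for monotone operators in divergence form [8], and for operators whose lower order terms satisfy uniform continuity estimates in the gradient [1], [24]. Oscillations in the unknown $u$ were studied in [7], [15], [17].

We allow oscillations in $\nabla u$, and the answer is different. Although the solutions are compact in $C^1(\overline\Omega)$, the limit problem is an equation

$$F(x,u,\nabla u,D^2u)=f,$$

which in general is nonlinear in the Hessian. For continuous loads we prove the following.

- If the $g_n$ are equicontinuous in $u$, then along a subsequence all limits of solutions satisfy such an equation, with the jumps of $F$ filled in. The function $F$ is independent of $f$, degenerate elliptic, and within distance $\Lambda$ of $-\Delta$.
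- For locally periodic $g_n$, these properties and the modulus of continuity in $(x,u,\nabla u)$ are the *only* restrictions on $F$. One linear formula produces $g_n$ from $F$.

For example, $-\Delta u+\sin(\partial_{11}u)=f$ is the limit of a sequence $(\mathrm{EP})_n$ with $|g_n|\le1$.

The result is a closure theorem, in the spirit of the one for diffusion functionals in [6]. Fully nonlinear equations are known to be limits of deterministic games [18]. To our knowledge, they have not been obtained from the Laplacian by bounded first order perturbations. We use the perturbed test functions of Evans [12], Bony's maximum principle [3], and the idea of defining an effective operator through comparison [5].

The new ingredient is Lemma 2.6. The gradient graphs of generic quadratic polynomials meet only at isolated points, so $g_n$ can be prescribed almost independently on each graph. Ellipticity is the condition that allows the conflicts at the intersections to be removed.

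Section 2 contains the main theorem. In Subsection 3.1 we apply it to well-posed equations, including those of Isaacs and Monge–Ampère. Subsection 3.2 treats hemivariational inequalities. In Subsection 3.3 we show that pseudomonotonicity is in general lost in the limit.

## 2. Main result

Let $\mathbb S$ be the space of symmetric $N\times N$ matrices. We write $X<Y$ if $Y-X$ is positive definite. Points of $Z=\overline\Omega\times\mathbb R\times\mathbb R^N$ are denoted by $z=(x,s,\xi)$, and $Ju(x)=(x,u(x),\nabla u(x))$. The middle one of three numbers is denoted by $\operatorname{med}$. Put

$$W=\{u\in H_0^1(\Omega):\Delta u\in L^\infty(\Omega)\}.$$

For $u\in W$ and $1<p<\infty$ one has $\|u\|_{W^{2,p}}\le C_p\|\Delta u\|_\infty$ [14, Chapter 9]. Hence the sets $\{u\in W:\|\Delta u\|_\infty\le c\}$ are compact in $C^1(\overline\Omega)$. By Schauder's theorem, $A_nu+\lambda u=f$ has a solution for all $\lambda\ge0$ and $f\in L^\infty(\Omega)$. All its solutions lie in one such compact set, independent of $n$.

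We call $x\in\Omega$ *regular* for $u\in W$ if $\nabla u$ is differentiable at $x$. Almost every point is regular, and the pointwise and weak Hessians agree a.e. [13, Section 6.2].

Fix $\Lambda>0$ and a *modulus* $\omega$, that is, a bounded, continuous, concave, nondecreasing function on $[0,\infty)$ with $\omega(0)=0$. We consider two hypotheses on $g_n\colon Z\to\mathbb R$:

**(H1)** $g_n$ is continuous, $|g_n|\le\Lambda$, and $|g_n(x,s,\xi)-g_n(x,s',\xi)|\le\omega(|s-s'|)$;

**(H2)** there are positive numbers $\varepsilon_n\to0$ such that $|g_n(z)-g_n(z')|\le\omega(|z-z'|)$ whenever $x-x'$ and $\xi-\xi'$ belong to $\varepsilon_n\mathbb Z^N$.

Condition (H2) is what we mean by local periodicity. It holds for $g_n(z)=\tilde g_n(z;x/\varepsilon_n,\xi/\varepsilon_n)$ if $\tilde g_n$ has modulus $\omega$ in $z$ and is $1$-periodic in the remaining variables. The dependence on those variables may change arbitrarily with $n$.

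The corresponding conditions on $F\colon Z\times\mathbb S\to\mathbb R$ are:

**(F1)** $F(z,Y)\le F(z,X)$ whenever $X\le Y$, and $|F(z,X)+\operatorname{tr}X|\le\Lambda$;

**(F2)** $|F(z,X)-F(z',X)|\le\omega(|z-z'|)$.

Since $F$ may jump as a function of $X$, we set

$$F_-(z,X)=\sup_{Y>X}F(z,Y),\qquad F_+(z,X)=\inf_{Y<X}F(z,Y).$$

These are the one-sided limits of $F(z,X+tI)$ at $t=0$. For each $z$ they coincide for almost every $X$, and they equal $F$ wherever $F(z,\cdot)$ is continuous. With the notation $F[u]=F(Ju,D^2u)$, the limit problem is:

$(\mathrm{EP})_F$ Find $u\in W$ such that $F_-[u]\le f\le F_+[u]$ a.e. in $\Omega$.

For $u\in W$ let $R_n(u,f)=\|A_nu-f\|_\infty$. This *residual* is the least $\eta\ge 0$ such that $h_n(u,v)+\eta\|v-u\|_{L^1}\ge0$ for all $v$. Similarly, let $R_F(u,f)$ be the least $\eta\ge0$ such that

$$F_-[u]-\eta\le f\le F_+[u]+\eta\quad\text{a.e.}$$

Both residuals are $1$-Lipschitz in $f$. We give them the value $+\infty$ on $C^1(\overline\Omega)\setminus W$.

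**Definition 2.1.** The problems $(\mathrm{EP})_n$ *converge* to $(\mathrm{EP})_F$ if $R_n(\cdot,f)$ Γ-converges to $R_F(\cdot,f)$ in $C^1(\overline\Omega)$ for every $f\in C(\overline\Omega)$. That is, for all $u$ and $f$:

(i) $R_F(u,f)\le\liminf_nR_n(u_n,f)$ whenever $u_n\to u$ in $C^1(\overline\Omega)$;

(ii) $R_F(u,f)\ge\limsup_nR_n(u_n,f)$ for some sequence $u_n\to u$ in $C^1(\overline\Omega)$.

Property (i) passes to subsequences. It implies that every cluster point of solutions $u_n\in S_n(f_n)$, with $f_n\to f$ in $L^\infty(\Omega)$, solves $(\mathrm{EP})_F$. By (ii), every solution of $(\mathrm{EP})_F$ is the limit of such a sequence.

**Theorem 2.2.**

(a) *Suppose that* (H1) *holds. Then there are a subsequence and a function $F$ satisfying* (F1) *for which property* (i) *holds. In particular, along this subsequence and for every $f\in C(\overline\Omega)$, all weak cluster points of solutions $u_n\in S_n(f)$ solve* $(\mathrm{EP})_F$.

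(b) *If* (H2) *also holds, then $F$ can be chosen to satisfy* (F2), *and the subsequence converges to* $(\mathrm{EP})_F$.

(c) *There are matrices $X_1,X_2,\ldots\in\mathbb S$ and smooth $\frac1n$-periodic partitions of unity $(\theta^n_1,\dots,\theta^n_n)$ on $\mathbb R^N\times\mathbb R^N$, depending only on $N$, with the following property. For every $F$ satisfying* (F1) *and* (F2), *the functions*

$$g_n(x,s,\xi)=\sum_{k=1}^n\theta_k^n(x,\xi)\,\big(F(x,s,\xi,X_k)+\operatorname{tr}X_k\big)\tag{2.1}$$

*satisfy* (H1) *and* (H2) *with the same $\Lambda$ and $\omega$, and* $(\mathrm{EP})_n$ *converges to* $(\mathrm{EP})_F$.

Thus the limits of sequences satisfying (H1) and (H2) are exactly the problems $(\mathrm{EP})_F$ with $F$ satisfying (F1) and (F2).

The proof needs four lemmas. The first two are forms of the maximum principle.

**Lemma 2.3.** *Let $\psi_n$ be $C^1$ functions on a ball centred at $x_0$, converging uniformly to a function with a strict local maximum at $x_0$. Suppose that $\Delta\psi_n\ge c_n$ in the sense of distributions, with $c_n$ continuous. Then there are points $x_n\to x_0$ such that $\nabla\psi_n(x_n)=0$ and $c_n(x_n)\le0$ for large $n$.*

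*Proof.* The functions $\psi_n$ have local maximum points $x_n\to x_0$. If $c_n(x_n)>0$, the means of $\psi_n$ over small spheres centred at $x_n$ would exceed $\psi_n(x_n)$. □

**Lemma 2.4.** *Let $F$ satisfy* (F1) *and* (F2), *let $u,v\in W$, and suppose that $M=\max(v-u)>0$. Then outside any given null set there are points $x_j$ such that $(v-u)(x_j)\to M$ and*

$$\limsup_j\big(F_+[u]-F_-[v]\big)(x_j)\le\omega(M).$$

*If $F$ is nondecreasing in $s$, then $\omega(M)$ can be replaced by $0$.*

*Proof.* We follow Bony's argument. Let $0<\delta<M/\operatorname{diam}\Omega$. For $|\xi|\le\delta$, all maximum points of $v-u-\xi\cdot x$ lie in $\Omega$. Let $C_\delta$ be the compact set of all these points. On $C_\delta$ we have

$$v-u\ge M-\delta\operatorname{diam}\Omega,\qquad|\nabla(v-u)|\le\delta .$$

The map $\nabla(v-u)$ sends $C_\delta$ onto a ball. It belongs to $W^{1,p}$ with $p>N$, so it satisfies the area formula [22]. Hence $\det D^2(v-u)\ne0$ on a subset of $C_\delta$ of positive measure.

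At almost every point of this subset, $D^2v<D^2u$. With $Y=\frac12(D^2u+D^2v)$ we obtain there

$$F_+[u]-F_-[v]\le F(Ju,Y)-F(Jv,Y).$$

Both assertions follow from (F2) as $\delta\to0$. □

**Lemma 2.5.** *Under* (H1), (F1) *and* (F2), *property* (i) *of Definition* 2.1 *implies property* (ii).

*Proof.* Let $u\in W$, $f\in C(\overline\Omega)$ and $\eta=R_F(u,f)$. For $\lambda>0$ choose $v_n^\lambda\in W$ with

$$A_nv_n^\lambda+\lambda(v_n^\lambda-u)=f.\tag{2.2}$$

Let $v$ be a cluster point of $(v_n^\lambda)_n$ in $C^1(\overline\Omega)$. By (i), $v$ solves $(\mathrm{EP})_F$ with load $f-\lambda(v-u)$. Therefore, almost everywhere,

$$\lambda(v-u)\le\eta+F_+[u]-F_-[v],\qquad\lambda(u-v)\le\eta+F_+[v]-F_-[u].$$

Lemma 2.4 gives $\lambda M\le\eta+\omega(M)$ for $M=\|v-u\|_\infty$. In particular $M\le m_\lambda:=(\eta+\sup\omega)/\lambda$. Since the cluster point was arbitrary,

$$\limsup_nR_n(v_n^\lambda,f)=\limsup_n\lambda\|v_n^\lambda-u\|_\infty\le\eta+\omega(m_\lambda).$$

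Let $\lambda_n\to\infty$ slowly enough, and put $u_n=v_n^{\lambda_n}$. Then $\limsup_nR_n(u_n,f)\le\eta$ and $u_n\to u$ uniformly. The Laplacians $\Delta u_n$ are uniformly bounded, so $u_n\to u$ in $C^1(\overline\Omega)$. □

We now come to the main construction.

**Lemma 2.6.** *Let $X_1,\dots,X_m\in\mathbb S$ have rational entries, with $X_k-X_l$ invertible for $k\ne l$. Let $M,\varepsilon>0$ and*

$$P=\{\gamma\in[-M,M]^m:\ \gamma_k-\operatorname{tr}X_k\le\gamma_l-\operatorname{tr}X_l\ \text{ whenever }X_k>X_l\}.$$

*There is a smooth partition of unity $\theta=(\theta_1,\dots,\theta_m)$ on $\mathbb R^N\times\mathbb R^N$, $\varepsilon$-periodic in each variable, with the following property. For every $\gamma\in P$ and every $k$, some $w\in C^\infty(\mathbb R^N)$ satisfies, on $\mathbb R^N$,*

$$|\nabla w-X_kx|\le\varepsilon,\qquad\big|-\Delta w+\theta(x,\nabla w)\cdot\gamma-(\gamma_k-\operatorname{tr}X_k)\big|\le\varepsilon.\tag{2.3}$$

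*Proof. Step 1: the intersections.* Let $d$ be a common denominator of the entries of the $X_k$, and put $L=(\varepsilon/d)\mathbb Z^N$. Each $X_k$ maps $\varepsilon\mathbb Z^N$ into $L$. For $b_1,\dots,b_m\in\mathbb R^N$ and $k<l$, set

$$C_{kl}=\{a\in\mathbb R^N:(X_k-X_l)a+b_k-b_l\in L\}.$$

This is a translate of a lattice, and it is invariant under $\varepsilon\mathbb Z^N$.

Given two different pairs of indices, some index $i$ belongs to only one of them. When the other vectors are fixed, the two corresponding sets meet for only countably many $b_i$. By Fubini's theorem we can therefore choose $|b_k|\le\varepsilon/2$ so that the sets $C_{kl}$ are pairwise disjoint. Their union $C$ is finite modulo $\varepsilon\mathbb Z^N$.

*Step 2: a correction near one intersection.* Fix $k<l$ and $\gamma\in P$. Put $c=\gamma_l-\gamma_k$ and $V=X_k-X_l$. Write $c=c^+-c^-$ and $V=V^+-V^-$ for the decompositions into positive and negative parts. For $\sigma\in(0,1)$ define

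$$E=(1-\sigma)\,\frac{c\,V}{\operatorname{tr}V}\quad\text{if $V$ is definite},\qquad E=(1-\sigma)\Big(\frac{c^+V^+}{\operatorname{tr}V^+}-\frac{c^-V^-}{\operatorname{tr}V^-}\Big)\quad\text{otherwise}.$$

Then $E$ is continuous in $\gamma$, its operator norm is at most $2M$, and $\operatorname{tr}E=(1-\sigma)c$.

If $V$ is definite, the condition $\gamma\in P$ gives $c/\operatorname{tr}V\ge-1$. So in both cases, for $t\in[0,1]$, the matrix $V+tE$ is obtained from $V$ by multiplying each eigenvalue by a factor at least $\sigma$. Thus

$$|(V+tE)y|\ge\sigma\kappa|y|,\tag{2.4}$$

where $\kappa>0$ is a lower bound for the singular values of all the differences $X_k-X_l$.

Choose $\sigma$, and then $\mu\in(0,1)$, so that $2M\sigma+4M\mu\le\varepsilon/2$ and $M\mu<\sigma\kappa$. For every $r>0$ there is $\zeta\in C_c^\infty(B_r(0))$ such that

$$0\le\zeta\le1,\qquad\zeta=1\text{ near }0,\qquad|y||\nabla\zeta|+|y|^2|\Delta\zeta|\le\mu.$$

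Indeed, take $\zeta(y)=\chi(T^{-1}\log(r/|y|))$ with $T$ large, where $\chi$ is smooth and nondecreasing, $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.

Put $\varphi_{kl}^\gamma(y)=\frac12\zeta(y)\,y\cdot Ey$. Differentiation gives

$$|\nabla\varphi^\gamma_{kl}-\zeta Ey|\le M\mu|y|,\qquad|\nabla\varphi^\gamma_{kl}|\le3Mr,\qquad|\Delta\varphi^\gamma_{kl}-\zeta c|\le\varepsilon/2.\tag{2.5}$$

By (2.4) with $t=\zeta(y)$ and the first of these estimates,

$$Vy+\nabla\varphi^\gamma_{kl}(y)\ne0\quad\text{for }y\ne0.\tag{2.6}$$

*Step 3: no new intersections appear.* Take $r$ so small that $3Mr\le\varepsilon/2$ and the balls $B_r(a)$, $a\in C$, are disjoint. Define

$$w_k^\gamma(x)=\tfrac12x\cdot X_kx+b_k\cdot x+\sum_{l>k}\sum_{a\in C_{kl}}\varphi_{kl}^\gamma(x-a).$$

These functions satisfy the first estimate in (2.3). We claim that, if $r$ is small enough, then for all $k<l$ and all $\gamma,\gamma'\in P$,

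$$\nabla w_k^\gamma(x)-\nabla w_l^{\gamma'}(x)\in L\quad\Longrightarrow\quad x\in C_{kl}.\tag{2.7}$$

Outside the balls this is the definition of $C_{kl}$. Let $x\in B_r(a)$ with $a\in C$, and put $p=(X_k-X_l)a+b_k-b_l$. The difference in (2.7) equals $p+O(r)$, uniformly in $a,\gamma,\gamma'$.

If $a\notin C_{kl}$, then $\operatorname{dist}(p,L)$ is one of finitely many positive numbers. For small $r$ the difference is therefore not in $L$.

If $a\in C_{kl}$, then $p\in L$, and $w_l^{\gamma'}$ has no correction in $B_r(a)$. The difference equals

$$p+V(x-a)+\nabla\varphi_{kl}^\gamma(x-a).$$

For small $r$ it can lie in $L$ only if it equals $p$. By (2.6), this forces $x=a$. The claim is proved.

*Step 4: the partition of unity.* The sets

$$K_k=\{(x,\nabla w_k^\gamma(x)+\ell):x\in\mathbb R^N,\ \gamma\in P,\ \ell\in L\}$$

are invariant under $\varepsilon\mathbb Z^N\times L$. Since $P$ is compact, they define compact subsets of the quotient torus. Let $e_1,\dots,e_m$ be the vertices of the unit simplex in $\mathbb R^m$. On $K_k$ prescribe

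$$\tilde\theta(x,\xi)=e_k+\sum_{l>k}\sum_{a\in C_{kl}}\zeta(x-a)(e_l-e_k).$$

If $(x,\xi)\in K_k\cap K_l$ with $k<l$, then $x\in C_{kl}$ by (2.7), and both prescriptions give $e_l$. Hence $\tilde\theta$ is a well-defined continuous map from $\bigcup_kK_k$ into the simplex. By (2.5),

$$\big|-\Delta w_k^\gamma+\tilde\theta(x,\nabla w_k^\gamma)\cdot\gamma-(\gamma_k-\operatorname{tr}X_k)\big|\le\varepsilon/2.$$

Extend $\tilde\theta$ to the torus by Tietze's theorem, and compose with the projection onto the simplex. Mollifying, we obtain a smooth map $\theta$ into the simplex with $\sum_k|\theta_k-\tilde\theta_k|\le\varepsilon/(2M)$. It satisfies (2.3), and it is $\varepsilon$-periodic because $\varepsilon\mathbb Z^N\subset L$. □

*Proof of Theorem* 2.2. (a) and (b). The space $C^1(\overline\Omega)$ is separable, so every sequence of functionals on it has a Γ-convergent subsequence [10, Theorem 8.5]. By a diagonal argument and the Lipschitz dependence on $f$, we may assume that $R_n(\cdot,f)$ Γ-converges to some $R(\cdot,f)$ for every $f\in C(\overline\Omega)$. If $R(u,f)<\infty$, weak convergence of the Laplacians gives

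$$u\in W,\qquad|f+\Delta u|\le\Lambda+R(u,f)\quad\text{a.e.}\tag{2.8}$$

In case (b) put $\varpi(z,z')=\omega(|z-z'|)$. In case (a) put $\varpi(z,z')=0$ if $z=z'$, and $\varpi(z,z')=+\infty$ otherwise. Let $\mathcal T$ be the set of all triples

$$\big(Jv(y),\ D^2v(y),\ f'(y)+R(v,f')\big),$$

where $f'\in C(\overline\Omega)$, $R(v,f')<\infty$ and $y$ is regular for $v$.

*Claim. Let $R(u,f)<\infty$, let $x_0$ be regular for $u$, and let $(z',X',t)\in\mathcal T$ with $X'<D^2u(x_0)$. Then*

$$f(x_0)-R(u,f)\le t+\varpi(Ju(x_0),z').\tag{2.9}$$

Let the triple come from $v,f',y$. Choose $u_n\to u$ and $v_n\to v$ in $C^1(\overline\Omega)$ with $R_n(u_n,f)\to R(u,f)$ and $R_n(v_n,f')\to R(v,f')$. In case (b), choose $a_n,b_n\in\varepsilon_n\mathbb Z^N$ with

$$a_n\to y-x_0,\qquad b_n\to\nabla v(y)-\nabla u(x_0).$$

In case (a) we may assume that $z'=Ju(x_0)$, and we take $a_n=b_n=0$.

Near $x_0$, the functions $\psi_n(x)=v_n(x+a_n)-b_n\cdot x-u_n(x)$ converge uniformly. Their limit has zero gradient and negative definite Hessian at $x_0$. Moreover,

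$$\Delta\psi_n(x)\ge g_n(Jv_n(x+a_n))-g_n(Ju_n(x))+f(x)-f'(x+a_n)-R_n(u_n,f)-R_n(v_n,f').$$

Lemma 2.3 gives points $x_n\to x_0$ at which the right side is nonpositive and $\nabla v_n(x_n+a_n)-\nabla u_n(x_n)=b_n$. At these points (H2) applies to the two values of $g_n$; in case (a), (H1) applies. Their difference is thus at most $\omega(|Ju(x_0)-z'|)+o(1)$ in absolute value. Letting $n\to\infty$ proves (2.9).

Now define

$$F^0(z,X)=\inf\{t+\varpi(z,z'):(z',X',t)\in\mathcal T,\ X'<X\}\in[-\infty,\infty],$$

$$F(z,X)=\operatorname{med}\big(-\operatorname{tr}X-\Lambda,\ F^0(z,X),\ -\operatorname{tr}X+\Lambda\big).$$

Then (F1) holds. In case (b), (F2) follows from the subadditivity of $\omega$.

Let $\eta=R(u,f)<\infty$, and let $x$ be a regular point of $u$ at which the inequality in (2.8) holds.

- If $Y>D^2u(x)$, then $F^0(Ju(x),Y)\le f(x)+\eta$ by definition, and $-\operatorname{tr}Y-\Lambda\le f(x)+\eta$. Hence $F_-[u](x)\le f(x)+\eta$.
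- If $Y<D^2u(x)$, then $F^0(Ju(x),Y)\ge f(x)-\eta$ by (2.9), and $-\operatorname{tr}Y+\Lambda\ge f(x)-\eta$. Hence $F_+[u](x)\ge f(x)-\eta$.

Thus $R_F\le R$, which is property (i). Weak cluster points of solutions are also cluster points in $C^1(\overline\Omega)$, so (a) is proved. Part (b) follows from Lemma 2.5.

(c) Choose inductively a dense sequence $(X_k)$ in $\mathbb S$ of rational matrices with invertible differences. This is possible because each step excludes only a closed nowhere dense set. Let $\theta^n$ be given by Lemma 2.6 with $m=M=n$ and $\varepsilon=1/n$. The functions (2.1) satisfy (H1) and (H2) with $\varepsilon_n=1/n$.

By Lemma 2.5 it remains to prove (i). Bounded residuals give bounded Laplacians, so it suffices to prove the following two implications. Suppose that, along a subsequence, $u_n,u\in W$, $u_n\to u$ in $C^1(\overline\Omega)$, and $\eta_n\to\eta$. Then

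$$\begin{aligned}A_nu_n\le f+\eta_n\ \text{ a.e.}\quad&\Longrightarrow\quad F_-[u]\le f+\eta\ \text{ a.e.},\\ A_nu_n\ge f-\eta_n\ \text{ a.e.}\quad&\Longrightarrow\quad F_+[u]\ge f-\eta\ \text{ a.e.}\end{aligned}\tag{2.10}$$

Let $x_0$ be regular for $u$, put $z_0=Ju(x_0)$, and fix $k$ with $X_k>D^2u(x_0)$. Let $q$ be the quadratic polynomial with $Jq(x_0)=z_0$ and $D^2q=X_k$. Then $u-q$ has a strict local maximum at $x_0$.

For $n\ge\max\{k,\Lambda\}$, condition (F1) shows that the vector

$$\gamma^n=\big(F(z_0,X_j)+\operatorname{tr}X_j\big)_{j\le n}$$

belongs to the set $P$ of Lemma 2.6. Let $w_n$ be the function given there for $\gamma^n$ and $k$. Adding an affine function with gradient in $n^{-1}\mathbb Z^N$ does not affect the second estimate in (2.3). By the first estimate, we can do this so that $w_n\to q$ locally uniformly.

Under the hypothesis of the first implication,

$$\Delta(u_n-w_n)\ge g_n(Ju_n)-\theta^n(x,\nabla w_n)\cdot\gamma^n+F(z_0,X_k)-f-\eta_n-\tfrac1n .$$

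By Lemma 2.3 the right side is nonpositive at points $x_n\to x_0$ where $\nabla u_n=\nabla w_n$. At these points (2.1) and (F2) give

$$|g_n(Ju_n)-\theta^n(x_n,\nabla w_n)\cdot\gamma^n|\le\omega(|Ju_n(x_n)-z_0|)\to0 .$$

Hence $F(z_0,X_k)\le f(x_0)+\eta$. For each $Y>D^2u(x_0)$ there is $k$ with $D^2u(x_0)<X_k<Y$. Therefore $F_-[u](x_0)\le f(x_0)+\eta$.

The second implication follows in the same way, using $X_k<D^2u(x_0)$ and $w_n-u_n$. □

**Remark 2.7.** Formula (2.1) is a convex combination whose weights depend neither on $F$ nor on $s$. It therefore preserves inequalities between operators and monotonicity in $s$. If $F$ depends only on $X$, then $g_n$ is a smooth periodic function of $(x,\xi)$.

## 3. Applications

We now apply Theorem 2.2 to well-posed equations, to hemivariational inequalities, and to the pseudomonotonicity of the limit problem.

**3.1. Well-posed fully nonlinear equations.** When the limit problem has a unique solution, the whole sequence of solutions converges.

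**Corollary 3.1.** *Let $F$ satisfy* (F1) *and* (F2) *and be nondecreasing in $s$. Let $g_n$ be given by* (2.1), *and let $\lambda>0$. For every $f\in C(\overline\Omega)$ there is exactly one $u\in W$ with $F_-[u]\le f-\lambda u\le F_+[u]$ a.e. Any solutions $u_n\in H^1_0(\Omega)$ of $A_nu_n+\lambda u_n=f$ converge to $u$ in $C^1(\overline\Omega)$.*

*Proof.* The sequence $(u_n)$ is relatively compact, and its cluster points are solutions by Theorem 2.2(c). Two solutions $u,v$ satisfy $\lambda(v-u)\le F_+[u]-F_-[v]$. Lemma 2.4 gives $v\le u$, and by symmetry $v=u$. □

For a continuous nonincreasing function $H\colon\mathbb S\to\mathbb R$, the truncation

$$H^m(X)=\operatorname{med}\big(-\operatorname{tr}X-m,\ H(X),\ -\operatorname{tr}X+m\big)$$

satisfies (F1) with $\Lambda=m$ and (F2) with $\omega=0$. It agrees with $H$ on any given bounded set when $m$ is large. Related truncations were used by Krylov [19] in existence theory.

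If the bound on $g_n$ is allowed to grow with $n$, we reach all uniformly elliptic equations $H(D^2u)=f$. These include the constant coefficient equations of Pucci, Bellman and Isaacs.

**Corollary 3.2.** *Suppose that, for some $0<\alpha\le\beta$,*

$$\alpha\operatorname{tr}Y\le H(X)-H(X+Y)\le\beta\operatorname{tr}Y\quad\text{for all }X\in\mathbb S,\ Y\ge0 .$$

*There are smooth functions $g_n(x,\xi)$, each of them bounded, with the following property. For every $f\in C(\overline\Omega)$, any solutions $u_n\in S_n(f)$ converge uniformly to the viscosity solution $u_f$ of $H(D^2u)=f$ in $\Omega$, $u=0$ on $\partial\Omega$.*

*Proof.* We use the following standard facts about uniformly elliptic Dirichlet problems of this form [4], [16], [21].

- Solutions in $W$ are viscosity solutions.
- Viscosity solutions are unique and depend continuously on $f$ in the uniform norm.
- They are equicontinuous on $\overline\Omega$ when the ellipticity constants, $H(0)$ and $\|f\|_\infty$ are controlled.
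- They are stable under locally uniform convergence of the operators.

The ellipticity constants of $H^m$ do not depend on $m$. Hence $(\mathrm{EP})_{H^m}$ has a unique solution $u_f^m$, and $u_f^m\to u_f$ uniformly.

Let $(f^i)$ be dense in $C(\overline\Omega)$. From the sequence (2.1) for $H^n$ select one function, and call it $g_n$, such that for each $i\le n$ all solutions with load $f^i$ are within $1/n$ of $u^n_{f^i}$. This proves the assertion for the loads $f^i$.

Now let $f^i<f<f^j$ on $\overline\Omega$, and let $v\in S_n(f^i)$, $u\in S_n(f)$, $w\in S_n(f^j)$. The function $\Delta(v-u)$ is continuous, and at an interior maximum point of $v-u$ it would equal $f-f^i>0$. This is impossible, so $v\le u$. Similarly $u\le w$. Since $\|f^j-f^i\|_\infty$ can be made arbitrarily small, the assertion follows for $f$. □

For classical solutions of the Monge–Ampère equation, uniformly bounded terms suffice.

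**Corollary 3.3.** *For every $K>0$ there is a uniformly bounded sequence of smooth functions $g_n(x,\xi)$ with the following property. Let $u\in C^2(\overline\Omega)$ satisfy*

$$\det D^2u=\varrho\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad0<D^2u\le KI\ \text{ on }\overline\Omega .$$

*Then any solutions $u_n\in H_0^1(\Omega)$ of $\Delta u_n-g_n(x,\nabla u_n)=\varrho$ converge to $u$ in $C^1(\overline\Omega)$.*

*Proof.* Put $H(X)=-\det X$ for $X\ge0$, and $H(X)=0$ otherwise. This function is continuous and nonincreasing. Choose $m$ so that $F=H^m$ equals $H$ for $0\le X\le2KI$, and define $g_n$ by (2.1).

Any cluster point $v$ of $(u_n)$ satisfies $F[v]=-\varrho$, while $F[tu]=-t^N\varrho$ for $0<t<2$. Since $\min\varrho>0$, Lemma 2.4 gives $v\le tu$ for $t<1$ and $v\ge tu$ for $t>1$. Thus $v=u$. □

**3.2. Hemivariational inequalities.** Let $j_n(x,s)$ be continuous, and Lipschitz in $s$. Denote by $j_n^0$ and $\partial j_n$ its Clarke directional derivative and subdifferential with respect to $s$. We consider:

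$(\mathrm{HVI})_n$ Find $u\in H_0^1(\Omega)$ such that

$$h_n(u,v)+\int_\Omega j_n^0(x,u;v-u)\,dx\ge0\quad\text{for all }v\in H_0^1(\Omega).$$

Its residual at $u\in W$ is the essential supremum of $\operatorname{dist}(f-A_nu,\partial j_n(x,u))$. The hemivariational term allows two different fully nonlinear operators to appear in the limit:

(HVI) Find $u\in W$ such that $F^1_-[u]\le f\le F^2_+[u]$ a.e.

The residual $R_*(u,f)$ of (HVI) is the least $\eta\ge0$ with $F^1_-[u]-\eta\le f\le F^2_+[u]+\eta$ a.e. Residuals are again infinite outside $W$, and convergence is understood as in Definition 2.1.

**Theorem 3.4.** *Let $F^1\le F^2$ both satisfy* (F1) *and* (F2). *There are $g_n$ satisfying* (H1) *and* (H2), *and continuous functions $j_n$ that are $\Lambda$-Lipschitz in $s$, such that* $(\mathrm{HVI})_n$ *converges to* (HVI). *If $F^1\le-\operatorname{tr}X\le F^2$, one can take $g_n=0$.*

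*Proof. Step 1.* Let $g_n^1\le g_n^2$ be obtained from $F^1,F^2$ by (2.1). For $u\in W$, let $R_n'(u,f)$ be the essential supremum of

$$\operatorname{dist}\big(f+\Delta u,\ [g_n^1(Ju),g_n^2(Ju)]\big).$$

We show that $R'_n(\cdot,f)$ Γ-converges to $R_*(\cdot,f)$. Property (i) follows from (2.10).

For (ii), let $u\in W$, $\eta=R_*(u,f)$ and $\lambda>0$. Take a Lipschitz function $\rho\colon\mathbb R\to[0,1]$ with $\rho=0$ on $(-\infty,-1]$ and $\rho=1$ on $[1,\infty)$. The operator

$$\tilde F=F^1+\rho\big(\lambda^2(s-u(x))\big)(F^2-F^1)$$

satisfies (F1), and it satisfies (F2) with some modulus. The functions (2.1) associated with $\tilde F$ lie between $g_n^1$ and $g_n^2$. Solve (2.2) with these functions. Then $R_n'(v_n^\lambda,f)\le\lambda\|v_n^\lambda-u\|_\infty$.

By (2.10), every cluster point $v$ of $(v_n^\lambda)_n$ satisfies

$$\begin{aligned}\lambda(v-u)&\le\eta+F^2_+[u]-F^2_-[v]\quad\text{a.e. on }\{v-u>\lambda^{-2}\},\\ \lambda(u-v)&\le\eta+F^1_+[v]-F^1_-[u]\quad\text{a.e. on }\{u-v>\lambda^{-2}\}.\end{aligned}$$

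Lemma 2.4, applied to $F^2$ and to $F^1$, gives $\lambda\|v-u\|_\infty\le\max\{1/\lambda,\ \eta+\omega(m_\lambda)\}$. We conclude as in Lemma 2.5.

*Step 2.* We replace the intervals, which depend on the gradient, by Clarke subdifferentials. Put

$$g_n=\operatorname{med}(g_n^1,0,g_n^2),\qquad d_n^+=g_n^2-g_n,\qquad d_n^-=g_n-g_n^1 .$$

Then $g_n$ satisfies (H1) and (H2), and $0\le d_n^\pm\le\Lambda$. If $F^1\le-\operatorname{tr}X\le F^2$, then $g_n=0$.

Choose pairs $(u^i,f^i)\in W\times C(\overline\Omega)$ such that the triples $(u^i,f^i,R_*(u^i,f^i))$ are dense among all such triples, in the topology of $C^1(\overline\Omega)\times C(\overline\Omega)\times\mathbb R$. For each $i$, Step 1 gives a sequence $(u_n^i)_n\subset W$ as in (ii). For $\delta>0$ define

$$b^\pm_{n,\delta}(x,s)=\max_{i\le n}\ d_n^\pm(Ju_n^i(x))\Big(1-\frac{|s-u_n^i(x)|}{\delta}\Big)^+.$$

We use a classical device of nonsmooth analysis. Take a measurable set $U\subset\mathbb R$ such that both $U$ and its complement have positive measure in every interval, and put

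$$j_{n,\delta}(x,s)=\int_0^s\big(\mathbf 1_U(t)\,b^+_{n,\delta}(x,t)-\mathbf 1_{\mathbb R\setminus U}(t)\,b^-_{n,\delta}(x,t)\big)\,dt.$$

The Clarke subdifferential is the convex hull of the limits of derivatives taken outside any null set [9, Theorem 2.5.1]. Hence $\partial j_{n,\delta}=[-b^-_{n,\delta},b^+_{n,\delta}]$.

Let $R_{n,\delta}$ be the residual corresponding to $g_n$ and $j_{n,\delta}$. For $i\le n$ we have $R_{n,\delta}(u_n^i,f^i)\le R_n'(u_n^i,f^i)$. So, for any choice of $\delta=\delta_n$, property (ii) holds at each $(u^i,f^i)$. The upper Γ-limit is lower semicontinuous in $u$ and $1$-Lipschitz in $f$. By density, (ii) holds everywhere.

*Step 3.* Fix $n$. We claim that the following holds for all small $\delta$. If $i\le n$ and $R_{n,\delta}(v,f^i)\le n$, then there is $v'\in W$ with

$$\|v'-v\|_{C^1}\le1/n,\qquad R_n'(v',f^i)\le R_{n,\delta}(v,f^i)+1/n.\tag{3.1}$$

Otherwise there are counterexamples $v_\delta$, with one fixed $i$, along a sequence $\delta\to0$. We may assume that $v_\delta\to v'$ in $C^1(\overline\Omega)$, that $\Delta v_\delta\to\Delta v'$ weakly\* in $L^\infty(\Omega)$, and that $R_{n,\delta}(v_\delta,f^i)\to\eta$.

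For each $l\le n$ one has $\nabla v'=\nabla u_n^l$ a.e. on $\{v'=u_n^l\}$. Therefore

$$\limsup_{\delta\to0}b^\pm_{n,\delta}(x,v_\delta(x))\le d_n^\pm(Jv'(x))\quad\text{a.e.}$$

Fatou's lemma now gives $R_n'(v',f^i)\le\eta$. Thus $v'$ satisfies (3.1) with $v=v_\delta$ for small $\delta$, a contradiction.

Choose $\delta_n$ as in the claim, and put $j_n=j_{n,\delta_n}$. By (3.1) and Step 1, property (i) holds for the loads $f^i$. By density it holds for all $f\in C(\overline\Omega)$. □

**3.3. Loss of pseudomonotonicity.** The stability theorem of [2] assumes that the limit problem is pseudomonotone. A bounded pseudomonotone operator from $H_0^1(\Omega)$ to $H^{-1}(\Omega)$ is demicontinuous, that is, continuous from the strong to the weak topology [25, Chapter 2]. The next result shows that no such operator describes our limits, although every $A_n$ is bounded and pseudomonotone.

**Corollary 3.5.** *Let $F$ be continuous and satisfy* (F1) *and* (F2). *Suppose that $G=F+\operatorname{tr}X$ is not independent of $X$, and let $g_n$ be given by* (2.1). *Then there is no demicontinuous operator $B\colon H_0^1(\Omega)\to H^{-1}(\Omega)$ such that $Bu=f$ whenever $f\in C(\overline\Omega)$, $f_n\to f$ in $L^\infty(\Omega)$, $u_n\in S_n(f_n)$, and $u_n\to u$ in $C^1(\overline\Omega)$.*

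*Proof.* Suppose that $B$ exists. By property (ii), $Bu=F[u]$ for every $u\in C_c^\infty(\Omega)$.

Let $\psi\in C_c^\infty(\Omega)$ and $e\in\mathbb R^N\setminus\{0\}$, and let $\chi$ be smooth and $1$-periodic. The functions $u+k^{-2}\psi(x)\chi(k\,e\cdot x)$ converge to $u$ in $C^1(\overline\Omega)$ as $k\to\infty$. Demicontinuity gives

$$G(Ju,D^2u)=\int_0^1G\big(Ju,\ D^2u+\psi\,\chi''(t)\,e\otimes e\big)\,dt\quad\text{in }\Omega .$$

At an interior point, $u$, $\nabla u$, $D^2u$ and $\psi$ can take arbitrary values. Moreover, $\chi''$ can approximate, boundedly and a.e., any two-valued step function of mean zero. Hence $t\mapsto G(z,X+t\,e\otimes e)$ is affine. Being bounded, it is constant. The matrices $e\otimes e$ span $\mathbb S$, so $G$ is independent of $X$, a contradiction. □

## 4. Concluding remarks

Theorem 2.2 answers (Q) without assuming that the data converge or that a limit problem is known. The class of Leray–Lions problems is not closed, even when the principal part is fixed and linear and the lower order terms are uniformly bounded. Under (H1), the structure that survives in the limit is the maximum principle. Under (H1) and (H2), it is the only restriction besides the bound $\Lambda$ and the modulus $\omega$.

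We have treated the Laplacian, zero Dirichlet data and continuous loads. The construction in Lemma 2.6 is sensitive to the load near isolated points, and we make no claim for discontinuous loads. Under (H1) alone, we have proved that limits of solutions solve $(\mathrm{EP})_F$, but not that every solution of $(\mathrm{EP})_F$ is such a limit. An exact description in that generality remains open.

## References

[1] A. Bensoussan, L. Boccardo and F. Murat, *H convergence for quasi-linear elliptic equations with quadratic growth*, Appl. Math. Optim. **26** (1992), 253–272.

[2] M. Bogdan and J. Kolumbán, *On parametric equilibrium problems*, Topol. Methods Nonlinear Anal. **42** (2013), 405–416.

[3] J.-M. Bony, *Principe du maximum dans les espaces de Sobolev*, C. R. Acad. Sci. Paris Sér. A **265** (1967), 333–336.

[4] L.A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*, Amer. Math. Soc., Providence, 1995.

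[5] L.A. Caffarelli, P.E. Souganidis and L. Wang, *Homogenization of fully nonlinear, uniformly elliptic and parabolic partial differential equations in stationary ergodic media*, Comm. Pure Appl. Math. **58** (2005), 319–361.

[6] M. Camar-Eddine and P. Seppecher, *Closure of the set of diffusion functionals with respect to the Mosco-convergence*, Math. Models Methods Appl. Sci. **12** (2002), 1153–1176.

[7] A. Cesaroni, N. Dirr and M. Novaga, *Homogenization of a semilinear heat equation*, arXiv:1607.02340.

[8] V. Chiadò Piat, G. Dal Maso and A. Defranceschi, *G-convergence of monotone operators*, Ann. Inst. H. Poincaré Anal. Non Linéaire **7** (1990), 123–160.

[9] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[10] G. Dal Maso, *An Introduction to Γ-Convergence*, Birkhäuser, Boston, 1993.

[11] Z. Denkowski and S. Migórski, *Sensitivity of optimal solutions to control problems for systems described by hemivariational inequalities*, Control Cybernet. **33** (2004), 211–236.

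[12] L.C. Evans, *The perturbed test function method for viscosity solutions of nonlinear PDE*, Proc. Roy. Soc. Edinburgh Sect. A **111** (1989), 359–375.

[13] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[14] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[15] C. Imbert and R. Monneau, *Homogenization of first-order equations with (u/ε)-periodic Hamiltonians. Part I: local equations*, Arch. Ration. Mech. Anal. **187** (2008), 49–89.

[16] H. Ishii and P.-L. Lions, *Viscosity solutions of fully nonlinear second-order elliptic partial differential equations*, J. Differential Equations **83** (1990), 26–78.

[17] G. Jin, *Homogenization of viscous sublinear Hamilton–Jacobi equations with u/ε-dependence*, arXiv:2608.00438.

[18] R.V. Kohn and S. Serfaty, *A deterministic-control-based approach to fully nonlinear parabolic and elliptic equations*, Comm. Pure Appl. Math. **63** (2010), 1298–1350.

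[19] N.V. Krylov, *On the existence of smooth solutions for fully nonlinear elliptic equations with measurable "coefficients" without convexity assumptions*, Methods Appl. Anal. **19** (2012), 119–146.

[20] M.B. Lignola and J. Morgan, *Convergence of solutions of quasivariational inequalities and applications*, Topol. Methods Nonlinear Anal. **10** (1997), 375–385.

[21] P.-L. Lions, *A remark on Bony maximum principle*, Proc. Amer. Math. Soc. **88** (1983), 503–508.

[22] M. Marcus and V.J. Mizel, *Transformations by functions in Sobolev spaces and lower semicontinuity for parametric variational problems*, Bull. Amer. Math. Soc. **79** (1973), 790–795.

[23] U. Mosco, *Convergence of convex sets and of solutions of variational inequalities*, Adv. Math. **3** (1969), 510–585.

[24] A. Pankov, *G-Convergence and Homogenization of Nonlinear Partial Differential Operators*, Kluwer, Dordrecht, 1997.

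[25] T. Roubíček, *Nonlinear Partial Differential Equations with Applications*, Birkhäuser, Basel, 2005.
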